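# A short proof of strong convergence of the damped algorithm for the proximal split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Zhang and Chen states that, for a consistent proximal split feasibility problem in Hilbert spaces and under conditions on the parameters, every non-terminating run of their damped self-adaptive algorithm converges strongly to the minimum-norm solution. We give a short, self-contained proof consisting of one inequality and one weak compactness argument. It needs no case distinction, no preliminary bound on the iterates and no demiclosedness principle. The step size condition is unchanged, and the other parameters $\alpha_n,\beta_n\in[0,1]$ need only satisfy $\alpha_n\to0$ and $\sum\alpha_n\beta_n=\infty$.

**Keywords:** Proximal split feasibility problem; damped algorithm; minimum-norm solution; strong convergence.

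**MSC:** 47J25, 65K10, 90C25.

## 1 Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces and $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator. Given nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q.\tag{1.1}$$

The standard method is Byrne's CQ algorithm [2]. To obtain strong convergence, Wang and Xu [3] (with $\beta_n=1$) and Dang and Gao [4] studied the modification

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{proj}_C\big((1-\alpha_n)(x_n-\gamma A^*(I-\operatorname{proj}_Q)Ax_n)\big).\tag{1.2}$$

Now let $f:\mathcal H_1\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal H_2\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. The proximal split feasibility problem asks for $x$ with

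$$x\in\arg\min f\quad\text{and}\quad Ax\in\arg\min g.\tag{1.3}$$

Its solution set $\Gamma$ is closed and convex, and indicator functions give back (1.1). Moudafi and Thakur [6] adapted the self-adaptive step size of López *et al.* [5] to (1.3) and obtained weak convergence. Strongly convergent variants are due to Yao *et al.* [7] and Shehu *et al.* [8], among others.

For fixed $\lambda>0$ and $\alpha_n,\beta_n\in[0,1]$, Zhang and Chen [9] proposed the damped scheme

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{prox}_{\mu_n\lambda f}\big((1-\alpha_n)(x_n-\mu_nA^*r_n)\big),\tag{1.4}$$

where $r_n=(I-\operatorname{prox}_{\lambda g})Ax_n$ and

$$h_n=\tfrac12\|r_n\|^2,\quad l_n=\tfrac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2,\quad \theta_n^2=\|A^*r_n\|^2+2l_n,\quad \mu_n=\rho_n\frac{h_n+l_n}{\theta_n^2}.\tag{1.5}$$

(In [9], the vectors $A^*r_n$ and $(I-\operatorname{prox}_{\mu_n\lambda f})x_n$ are written $\nabla h(x_n)$ and $\nabla l(x_n)$.) Their main result is the following.

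**Theorem 1.1** ([9, Theorem 3.1]). *Let $\Gamma\ne\emptyset$, and let $\{x_n\}$ satisfy (1.4) and (1.5) with $\theta_n\neq0$ for all $n$. Assume that*

- *(i) $\epsilon\le\rho_n\le\frac{4h_n}{h_n+l_n}-\epsilon$ for some $\epsilon>0$ and all $n$;*
- *(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(iii) $0<\liminf_n\beta_n(1-\alpha_n)\le\limsup_n\beta_n(1-\alpha_n)<1$.*

*Then $\{x_n\}$ converges strongly to $x^*=\operatorname{proj}_\Gamma0$.*

The argument in [9] follows the usual pattern. It bounds the iterates and then splits into two cases, according to whether $\|x_n-x^*\|$ is eventually decreasing. In each case it identifies weak cluster points as fixed points and uses the variational characterization of $\operatorname{proj}_\Gamma0$. The cases are closed by the sequence lemmas of Xu [10] and Maingé [11].

There are known ways to shorten proofs of this type. The lemma of Saejung and Yotkaew [12] absorbs both cases into a statement on real sequences. One can also keep the residuals inside the scalar recursion; compare Wang and Xu [13]. These devices deal with the case distinction, but leave the other stages in place.

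In this paper we prove Theorem 1.1 without those stages. Besides the residuals, we keep in the recursion the values of $f$ and $g$ and the difference $\|x^*\|^2-\|v_n\|^2$, where $v_n$ is the proximal point in (1.4). If the error in the recursion were too large infinitely often, these terms would produce a solution of smaller norm than $x^*$.

The comparison of squared norms is borrowed from Tikhonov regularization, where Cominetti, Peypouquet and Sorin [14] use it for subgradient flows. A similar contradiction argument is used for inertial methods in [15, Lemma 2.4] and [16, proof of Theorem 3.3], after convergence of the objective values has been established. No such preliminary convergence is needed here.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a proper, lower semicontinuous convex function $\varphi$ on a Hilbert space and $\tau>0$, the point $\operatorname{prox}_{\tau\varphi}w$ is the unique minimizer of $\tau\varphi+\frac12\|\cdot-w\|^2$.

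We use three textbook facts about Hilbert spaces [17]. A nonempty closed convex set has a unique element of least norm. A bounded sequence has a weakly convergent subsequence. A lower semicontinuous convex function is weakly lower semicontinuous.

We also use the identity

$$2\langle a-v,v-z\rangle=\|a-z\|^2-\|a-v\|^2-\|v-z\|^2\tag{2.1}$$

and the usual optimality condition for a proximal point, in the following form.

**Proposition 2.1.** *If $v=\operatorname{prox}_{\tau\varphi}w$ and $\varphi(z)=0$, then*

$$\tau\varphi(v)\le\langle w-v,v-z\rangle.\tag{2.2}$$

*Proof.* Compare the minimizer $v$ with $v+t(z-v)$, where $0<t<1$. By convexity, $t\tau\varphi(v)\le t\langle w-v,v-z\rangle+\frac{t^2}2\|z-v\|^2$. Divide by $t$ and let $t\to0$. □

## 3 Main result

We first name the intermediate points of (1.4).

**Algorithm 3.1.** *Starting from $x_1\in\mathcal H_1$, with $\alpha_n,\beta_n\in[0,1]$ and $\mu_n>0$ satisfying (1.5), set*

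$$\begin{aligned}
u_n&=\operatorname{prox}_{\lambda g}Ax_n,\qquad r_n=Ax_n-u_n,\qquad y_n=x_n-\mu_nA^*r_n,\\
v_n&=\operatorname{prox}_{\mu_n\lambda f}\big((1-\alpha_n)y_n\big),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nv_n.
\end{aligned}\tag{3.1}$$

Since $l_n$ involves $\mu_n$, the rule (1.5) is implicit. As in [9], we take as given an infinite sequence satisfying these relations with $\theta_n\ne0$.

**Theorem 3.1.** *Let $\Gamma\neq\emptyset$, and let $\{x_n\}$ be generated by Algorithm 3.1 with $\theta_n\ne0$ for all $n$. Assume condition (i) of Theorem 1.1, $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$. Then $\{x_n\}$ converges strongly to the minimum-norm solution $x^*=\operatorname{proj}_\Gamma0$.*

This contains Theorem 1.1, because (iii) gives $\liminf_n\beta_n>0$, and then (ii) gives $\sum_n\alpha_n\beta_n=\infty$.

*Proof.* After adding constants, we may assume $\min f=\min g=0$. Put $c=\epsilon/(2+2\|A\|^2)$. We have $\theta_n^2\le(2+2\|A\|^2)(h_n+l_n)$, while (i) gives $\rho_n\ge\epsilon$ and $\mu_n\theta_n^2=\rho_n(h_n+l_n)\le(4-\epsilon)h_n$. Hence

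$$\mu_n\ge c\quad\text{and}\quad\mu_n\|A^*r_n\|^2\le(2-c)\|r_n\|^2.\tag{3.2}$$

By (2.2) for $g$,

$$\langle A^*r_n,x_n-x^*\rangle=\|r_n\|^2+\langle r_n,u_n-Ax^*\rangle\ge\|r_n\|^2+\lambda g(u_n).$$

Expanding $\|y_n-x^*\|^2$ and using (3.2), we get

$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2-c\mu_n\|r_n\|^2-2\mu_n\lambda g(u_n).\tag{3.3}$$

By (2.2) for $f$, followed by (2.1) with $a=y_n$ and with $a=0$,

$$\begin{aligned}
2\mu_n\lambda f(v_n)&\le2(1-\alpha_n)\langle y_n-v_n,v_n-x^*\rangle+2\alpha_n\langle-v_n,v_n-x^*\rangle\\
&=(1-\alpha_n)\big(\|y_n-x^*\|^2-\|y_n-v_n\|^2\big)+\alpha_n\big(\|x^*\|^2-\|v_n\|^2\big)-\|v_n-x^*\|^2.
\end{aligned}$$

Inserting (3.3) gives

$$\|v_n-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n\big(\|x^*\|^2-\|v_n\|^2\big)-d_n,\tag{3.4}$$

where

$$d_n=2\mu_n\lambda f(v_n)+(1-\alpha_n)\big(\|y_n-v_n\|^2+c\mu_n\|r_n\|^2+2\mu_n\lambda g(u_n)\big)$$

is a sum of nonnegative terms.

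Fix $\delta>0$. We claim that there is $N$ such that

$$\alpha_n\big(\|x^*\|^2-\|v_n\|^2\big)-d_n\le\alpha_n\delta\quad\text{for all }n\ge N.\tag{3.5}$$

Otherwise $0\le d_n<\alpha_n(\|x^*\|^2-\delta-\|v_n\|^2)$ along a subsequence. Along it, $\|v_n\|^2<\|x^*\|^2-\delta$ and $d_n\to0$, and after a further extraction $v_n\rightharpoonup q$. Since $\mu_n\ge c$ and $\alpha_n\to0$, each of

$$f(v_n),\qquad g(u_n),\qquad\|y_n-v_n\|,\qquad\mu_n\|r_n\|^2,\qquad\|r_n\|$$

tends to zero along this subsequence. Also $\|x_n-y_n\|^2\le2\mu_n\|r_n\|^2$ by (3.2). Thus $x_n\rightharpoonup q$ and $u_n=Ax_n-r_n\rightharpoonup Aq$ along it. Weak lower semicontinuity gives

$$f(q)=0,\qquad g(Aq)=0,\qquad\|q\|^2\le\|x^*\|^2-\delta.$$

So $q$ is a point of $\Gamma$ of smaller norm than $x^*$. This contradiction proves (3.5).

By (3.4), (3.5) and convexity of $\|\cdot\|^2$,

$$\|x_{n+1}-x^*\|^2-\delta\le(1-\alpha_n\beta_n)\big(\|x_n-x^*\|^2-\delta\big)\quad\text{for all }n\ge N.$$

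The factors $1-\alpha_n\beta_n$ lie in $[0,1]$, and their product over $n\ge N$ is zero because $\sum_n\alpha_n\beta_n=\infty$. Iterating gives $\limsup_n\|x_n-x^*\|^2\le\delta$. Since $\delta>0$ was arbitrary, $x_n\to x^*$. □

**Remark 3.1.** The proof relates to earlier work as follows.

- Estimate (3.3) is the usual one for self-adaptive steps [5, 6, 9], with the value $g(u_n)$ retained. The closing product argument is the elementary part of Xu's lemma [10].
- The saving comes from (3.4). The term $-\|v_n\|^2$ bounds the only subsequence that has to be examined, and the contradiction uses just the definition of $x^*$. The terms $f(v_n)$ and $g(u_n)$ identify the weak limit directly, so no fixed point argument for the varying maps $\operatorname{prox}_{\mu_n\lambda f}$ is required.
- The proof in [9] asserts at one point that $\mu_n\to0$. By (3.2) this cannot happen. The theorem itself is unaffected, as the proof above shows.
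- The rule (1.5), condition (i) and the assumption $\theta_n\neq0$ were used only to obtain (3.2). The conclusion therefore holds for (3.1) with any step sizes satisfying (3.2) for some $c>0$. This includes $\mu_n=\gamma>0$ with $\gamma\|A\|^2<2$, and so covers (1.2) for such $\gamma$.

## 4 Generalization

Zhang and Chen also state a version for equilibrium problems [9, Theorem 4.1]. The same proof gives it, with one change.

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. For $F:C\times C\to\mathbb R$, write $EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}$, and consider the following conditions for all $x,y,z\in C$:

- (C1) $F(x,x)=0$;
- (C2) $F(x,y)+F(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (C4) $F(x,\cdot)$ is convex and lower semicontinuous.

The same notation applies to $G:Q\times Q\to\mathbb R$.

**Lemma 4.1** ([18]). *Under (C1)–(C4), for each $s>0$ and $x\in\mathcal H_1$ there is a unique point $z=T_s^Fx\in C$ such that $F(z,y)+\frac1s\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The fixed point set of $T=T_s^F$ is $EP(F)$, which is closed and convex. Moreover, $T$ is firmly nonexpansive, that is,*

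$$\langle(w-Tw)-(z-Tz),\,Tw-Tz\rangle\ge0\quad\text{for all }w,z\in\mathcal H_1.\tag{4.1}$$

**Theorem 4.1.** *Let $F$ and $G$ satisfy (C1)–(C4), let $s>0$, and suppose that $\Gamma=EP(F)\cap A^{-1}(EP(G))$ is nonempty. In (1.5) and (3.1), replace $\operatorname{prox}_{\mu_n\lambda f}$ by $T_s^F$ and $\operatorname{prox}_{\lambda g}$ by $T_s^G$. If $\theta_n\ne0$ for all $n$, condition (i) holds, $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$, then $x_n\to\operatorname{proj}_\Gamma0$.*

*Proof.* Let $T$ be either resolvent. When $Tz=z$, (4.1) reads $0\le\langle w-Tw,Tw-z\rangle$, which is (2.2) without the function value. So the proof of Theorem 3.1 applies with the terms in $f$ and $g$ deleted, and only $q\in\Gamma$ needs a new justification.

If $w_n\rightharpoonup z$ and $w_n-Tw_n\to0$, then passing to the limit in (4.1) gives $-\|z-Tz\|^2\ge0$, so $Tz=z$. We apply this twice along the subsequence used to prove (3.5). For $T_s^G$, take $w_n=Ax_n\rightharpoonup Aq$, whose residual is $r_n\to0$. For $T_s^F$, take $w_n=(1-\alpha_n)y_n\rightharpoonup q$, whose residual is $(1-\alpha_n)(y_n-v_n)-\alpha_nv_n\to0$. Hence $Aq\in EP(G)$ and $q\in EP(F)$. □

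## 5 Numerical result

The test problem of [9] can be followed by hand. Let $\mathcal H_1=\mathcal H_2=\mathbb R$ and $Ax=10x$, and let $f=g$ be the indicator function of $[0,\infty)$, so that $x^*=0$. We choose $\rho_n=2$, $\alpha_n=2/(n+2)$ and $\beta_n=1/2$.

If $x_n<0$, then $h_n=50x_n^2$, $l_n=x_n^2/2$, $\theta_n^2=10001x_n^2$ and $\mu_n=101/10001$. Condition (i) holds with $\epsilon=1$, and

$$x_{n+1}=\frac12\Big(1-\frac{99\,n}{10001\,(n+2)}\Big)x_n.$$

From $x_1=-3$ the iterates stay negative, Theorem 3.1 applies, and $|x_n|\le3\cdot2^{1-n}$.

From $x_1=6$ we have $\theta_1=0$, and the stopping rule of [9] returns a solution that is not of minimum norm. This is why Theorems 1.1 and 3.1 concern non-terminating runs. If we continue (3.1) with $\mu_n=1$ instead, then $r_n=0$, (3.2) holds with $c=1$, and $x_n=12/(n+1)\to0$, in agreement with Remark 3.1.

## References

[1] Censor, Y., Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms*, **1994**, *8*, 221–239.

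[2] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.*, **2002**, *18*, 441–453.

[3] Wang, F., Xu, H.-K. Approximating curve and strong convergence of the CQ algorithm for the split feasibility problem. *J. Inequal. Appl.*, **2010**, ID 102085.

[4] Dang, Y., Gao, Y. The strong convergence of a KM-CQ-like algorithm for a split feasibility problem. *Inverse Probl.*, **2011**, *27*, 015007.

[5] López, G., Martín-Márquez, V., Wang, F., Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.*, **2012**, *28*, 085004.

[6] Moudafi, A., Thakur, B. S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.*, **2014**, *8*, 2099–2110.

[7] Yao, Y., Yao, Z., Abdou, A. A. N., Cho, Y. J. Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis. *Fixed Point Theory Appl.*, **2015**, ID 205.

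[8] Shehu, Y., Cai, G., Iyiola, O. S. Iterative approximation of solutions for proximal split feasibility problems. *Fixed Point Theory Appl.*, **2015**, ID 123.

[9] Zhang, C., Chen, J. A damped algorithm for minimum-norm solution of the proximal split feasibility problem. *Res. Fixed Point Theory Appl.*, **2020**, ID 2019037.

[10] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.*, **2002**, *66*, 240–256.

[11] Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.*, **2008**, *16*, 899–912.

[12] Saejung, S., Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.*, **2012**, *75*, 742–750.

[13] Wang, F., Xu, H.-K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl.*, **2018**, *11*, 770–781.

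[14] Cominetti, R., Peypouquet, J., Sorin, S. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, **2008**, *245*, 3753–3763.

[15] Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145, **2026**.

[16] Li, H., He, X., Xiao, Y. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930, **2026**.

[17] Bauschke, H. H., Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, **2017**.

[18] Combettes, P. L., Hirstoaga, S. A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.*, **2005**, *6*, 117–136.
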